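# First-Order Transition and Matrix–Vector Hardness on Every Network for Spreading Processes with a Binary Perceptron Prior

Claude

*Autonomous unpublished manuscript*

## Abstract

Ghio, Boncoraglio and Zdeborová studied epidemics whose sources are selected by a perceptron acting on known node covariates. For binary weights and locally tree-like networks, their cavity analysis and simulations indicate a discontinuous transition to perfect recovery and a hard phase. We prove that both phenomena come from the prior, and that no choice of network or dynamics removes them.

We assume uniform binary weights, i.i.d. Gaussian covariates, and a number of nodes proportional to the number $M$ of weights. The observations may be any random function of the sources that makes no further use of the covariates or weights. We reduce the free entropy to a one-dimensional maximisation involving only a model with independent sources, and we deduce a sharp criterion for perfect recovery. When perfect recovery is impossible, the accuracy of every estimator of the weights stays below a constant smaller than one that depends only on the source density.

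Hardness is proved for algorithms that access the covariates through a small linear number of matrix–vector products, a class that contains BP-AMP. Even with $c_0M$ extra nats of observations, such an algorithm reaches that accuracy no more often, asymptotically, than the optimal estimator achieves perfect recovery without them. For SI and dSIR epidemics with bounded degrees and a finite horizon, this gives a sharp sensor threshold followed by a hard window of order $M$ sensors.

## I. Introduction

Two kinds of data help to locate the sources of an epidemic: observations of the outbreak, and covariates that make some individuals more likely to start it. Ghio, Boncoraglio and Zdeborová [1] combined them in the Perceptron Sources Spreading (PSS) model, where a perceptron with $M$ unknown weights decides which of $N=\alpha M$ nodes are sources. They derived an algorithm, BP-AMP, that couples belief propagation to approximate message passing.

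For binary weights they reported three phenomena on sparse random graphs. The overlap jumps to one as sensors are added. There is a window in which perfect recovery is possible but BP-AMP misses it. Both ends of this window scale as $1/\alpha$. Their analysis is heuristic, and it relies on a tree-like graph and on replica symmetry.

This leaves a basic question: does the hard phase belong to the network or to the prior? One might hope that a well-chosen network removes it. The epidemic acts as a code applied to the labels of the perceptron, and in coding theory a spatially coupled graph closes gaps of this kind [2].

In this work we show that, for binary weights and i.i.d. Gaussian covariates, no network does so. We treat the graph, the dynamics and the measurement scheme together as one arbitrary channel acting on the sources, and we prove the following.

1. The free entropy is the maximum of a scalar potential, defined by the same epidemic with independent sources (Theorem 1).
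2. This potential determines when perfect recovery is possible, and the transition is always discontinuous (Theorem 2).
3. Algorithms that use a small linear number of products with the covariate matrix cannot cross a descent of the potential (Theorem 3).
4. Such algorithms always need order $M$ more nats of observations than the optimal estimator (Theorem 4).

Section II defines the model. Section III introduces the performance measures and the free entropy. Section IV treats the phase transition, hardness and sensors, including the constant in the $1/\alpha$ law. The proofs are in the appendices.

### A. Related works

The discontinuous transition of the binary perceptron was predicted by Györgyi [3]. Barbier et al. [4] proved the replica formula when the labels pass through a channel independently of each other, using the adaptive interpolation of Barbier and Macris [5]. This is the closest rigorous result. It does not cover epidemics, where each observation depends on many labels and different observations share labels.

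Formulas that glue a dense layer to other components were proposed in [6, 7]. Duranthon and Zdeborová [8] gave a heuristic treatment of a sparse graphical model with a perceptron prior. Spreading inference with independent sources is studied in [9], and the validity of replica symmetry there is questioned in [10]. Our results do not depend on that question.

Optimality of AMP among first-order methods with a bounded number of iterations is proved in [11, 12], and low-degree optimality is studied in [13]. Matrix–vector lower bounds appear in [14] for principal components and in [15] for the perceptron without a teacher. Our Lemma 4 is a planted relative of the isolation of perceptron solutions [16, 17].

We borrow adaptive interpolation [4, 5], Gaussian conditioning [18, 19], and the use of random information densities for general channels [20]. The main additional idea is that thresholding forces a square-root singularity on the potential of every channel. This singularity produces both the jump and the gap.

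## II. The Perceptron Sources Spreading model on an arbitrary network

### A. The prior on the sources

Let $u$ be uniform on $\{\pm1\}^M$, and let $F\in\mathbb R^{N\times M}$ be independent of $u$ with i.i.d. $\mathcal N(0,1/M)$ entries. For a fixed threshold $\kappa$, put
$$z=Fu,\qquad x=\operatorname{sign}(z-\kappa),$$
where the sign acts on each coordinate. Node $i$ is a source if $x_i=-1$. When $F$ is not disclosed, the $x_i$ are i.i.d. We write $P_0$ for their joint law and $\delta\in(0,1)$ for the source density.

### B. Spreading and observations

An *observation model* is a random variable $\mathcal O$, with countably many values, that is conditionally independent of $(F,u)$ given $x$. Its law given $x$ is known. The data are $(F,\mathcal O)$.

This definition covers the Susceptible-Infected (SI) and deterministic-recovery (dSIR) models of [1] on any graph, with sensors or snapshots. It also allows hubs, short loops, reinfection, noisy tests, and sensors placed in response to earlier readings. It excludes sensors placed by looking at $F$.

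Throughout, $M\to\infty$ and $N/M\to\alpha\in(0,\infty)$. The symbol $o(1)$ denotes a quantity that tends to zero, in probability if it is random, uniformly over observation models and estimators.

## III. Bayesian inference framework

### A. Performance measures and algorithms

*Perfect recovery* means outputting $u$, and hence all the sources. When $\kappa=0$ we allow a global sign error. Let $p_{\rm IT}(\mathcal O)$ be the largest probability of perfect recovery over all estimators. The *accuracy* of a unit vector $\hat v\in\mathbb R^M$ is
$$m(\hat v)=(\hat v\cdot u)^2/M\in[0,1].$$

A *$K$-product algorithm* sees $\mathcal O$ and has unlimited computation and randomness. It accesses $F$ only through at most $K$ exact products $Fv$ or $F^{\mathsf T}w$, chosen adaptively. One iteration of BP-AMP uses two products. The class also contains the variant in which belief propagation is replaced by exact inference on the network.

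### B. Free entropy

Let $\pi$ be the law of $x$ given $\mathcal O$ alone, and let $f=\pi/P_0$. For $q\in[0,1]$ and $\omega\in\mathbb R^N$ define
$$f_q(\omega)=\mathbb E_\xi\, f\big(\operatorname{sign}(\omega+\sqrt{1-q}\,\xi-\kappa)\big).$$
Here and below, $\xi$ is a standard Gaussian of the appropriate dimension. Join $0$ to $z$ by an independent Brownian bridge, which gives a Brownian motion $B$ with $B_1=z$. Set
$$\Psi(q)=\frac1M\,\mathbb E\big[\log f_q(B_q)\mid x,\mathcal O\big],\qquad J(q)=\Psi(1)-\Psi(q).$$

Since $f_q(B_q)=P(\mathcal O\mid B_q)/P(\mathcal O)$, the function $\Psi$ describes the epidemic with *independent* sources whose probabilities are set by $B_q$. We have $\Psi(0)=0$ and $\mathbb EJ(q)=I(x;\mathcal O\mid B_q)/M$. We keep $\Psi$ random because it need not concentrate. On a star, for example, an early snapshot is useless if the centre is a source.

The weights enter through the scalar functions
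$$\psi(r)=\mathbb E\log\cosh(r+\sqrt r\,\xi)-\frac r2,\qquad Q(r)=2\psi'(r)=\mathbb E\tanh^2(r+\sqrt r\,\xi),$$
$$\iota(q)=\sup_{r\ge0}\Big\{\frac{rq}2-\psi(r)\Big\}=\frac12\int_0^qQ^{-1},\qquad D(q)=\log2-\iota(q).$$
The map $Q$ is a smooth bijection from $[0,\infty)$ to $[0,1)$ with $Q'>0$, and $\iota(1)=\log 2$. From $1-Q(r)=e^{-r/2}\,\mathbb E\operatorname{sech}(\sqrt r\,\xi)\le e^{-r/2}$ we obtain
$$0\le D(q)\le(1-q)\log\frac e{1-q}.\tag{1}$$

The *potential* is $\Phi=\Psi-\iota$. The normalised partition function is
$$Z=\frac{P(\mathcal O\mid F)}{P(\mathcal O)}=2^{-M}\sum_{v\in\{\pm1\}^M}f_1(Fv).$$

**Theorem 1 (free entropy).** *For every observation model,*
$$\frac1M\log Z=\max_{0\le q\le1}\Phi(q)+o(1).$$

When $\mathcal O$ is a deterministic function of $x$, the endpoint $q=1$ corresponds to $\frac1N\log P(\mathcal O\mid F)=-(\log2)/\alpha$. This is the value of the informed fixed point in [1].

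## IV. First-order phase transition and hardness

Define
$$\sigma(q)=\frac2\pi\arccos q\quad(\kappa=0),\qquad \sigma(q)=\frac{e^{-\kappa^2}}{2\pi}\arccos q\quad(\kappa\ne0).$$
Lemma 2 shows that every observation model satisfies, uniformly in $q$,
$$J(q)\ge\sigma(q)\,\Psi(1)-o(1).\tag{2}$$
Now $\Phi(1)-\Phi(q)=J(q)-D(q)$. Near $q=1$, the function $\sigma$ is of order $\sqrt{1-q}$, which dominates (1). So whenever the observations carry extensive information, the potential ends with a steep rise.

Appendix C fixes a constant $q_*\in(0,1)$ that depends only on $\kappa$. We put
$$\Delta=\Phi(1)-\max_{q\le q_*}\Phi(q).$$

### A. Perfect recovery

**Theorem 2 (discontinuity and threshold).** *For every observation model, every estimator $\hat v$ and every fixed $\gamma>0$,*
$$P\big(m(\hat v)\ge q_*\big)\le p_{\rm IT}(\mathcal O)+o(1),\tag{3}$$
$$P(\Delta\ge\gamma)-o(1)\le p_{\rm IT}(\mathcal O)\le P(\Delta\ge-\gamma)+o(1).\tag{4}$$

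By (3), accuracy $q_*$ is out of reach whenever perfect recovery is. The optimal accuracy therefore jumps by at least $1-q_*$ at the threshold.

The quantity $\Psi(1)$ is the information per weight that $\mathcal O$ carries about the sources. This number alone locates the threshold up to a constant factor.

**Corollary 1.** *Let $C_\kappa=\sup_{q<1}D(q)/\sigma(q)$. For every observation model and every fixed $\gamma>0$,*
$$P\big(\Psi(1)\ge C_\kappa+\gamma\big)-o(1)\le p_{\rm IT}(\mathcal O)\le P\big(\Psi(1)\ge\log2-\gamma\big)+o(1).$$

A numerical evaluation gives $C_0\approx0.96$. Thus for $\kappa=0$ the threshold lies between $1$ and about $1.39$ bits per weight on every network.

### B. The hard phase

For $\bar q<1$, the largest descent of the potential before $\bar q$ is
$$\Gamma(\bar q)=\max_{0\le q_1\le q_2\le\bar q}\big[\Phi(q_1)-\Phi(q_2)\big].$$

**Theorem 3 (barrier).** *For $\bar q\in(0,1)$ and $\gamma>0$ there is $c_1=c_1(\kappa,\alpha,\bar q,\gamma)>0$ such that, for every observation model, the output $\hat v$ of every $c_1M$-product algorithm satisfies*
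$$P\big(\Gamma(\bar q)\ge\gamma,\ m(\hat v)\ge\bar q\big)=o(1).$$

Our main result says that such a barrier is always present just above the threshold.

**Theorem 4 (hard phase).** *There are $c_0=c_0(\kappa)>0$ and $c_1=c_1(\kappa,\alpha)>0$ with the following property. Let $\mathcal O^+=(\mathcal O,\mathcal E)$ be any observation model in which the extra observation $\mathcal E$ takes at most $e^{c_0M}$ values. Then the output $\hat v$ of every $c_1M$-product algorithm that sees $\mathcal O^+$ satisfies*
$$P\big(m(\hat v)\ge q_*\big)\le p_{\rm IT}(\mathcal O)+o(1).$$

These statements concern the weights. For large $\alpha$ they transfer to the sources. Suppose that an estimate $\hat x$ has at most $\epsilon N$ errors, and write $F=zu^{\mathsf T}/M+F^\perp$, where $F^\perp$ is independent of $z$. With high probability, $F^{\mathsf T}(\hat x-\mathbb Ex)$ equals $(\alpha\,\mathbb E[z_1x_1]+o(1))\,u$ plus a vector of norm $O(\sqrt N+\|F\|_{\rm op}\sqrt{\epsilon N})$. One further product therefore gives accuracy $q_*$ if $\alpha\ge\alpha_0(\kappa)$ and $\epsilon\le\epsilon(\kappa)$. In that range, (3) and Theorem 4 also bound the probability of classifying all but $\epsilon N$ nodes correctly.

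### C. Sensor observations

Consider the SI or dSIR model, with arbitrary known parameters, on graphs of maximum degree at most $d$, up to a horizon $T$. Both $d$ and $T$ are fixed. A sensor at node $i$ reports its transition time $t_i\in\{-1,0,\dots,T\}$, where $-1$ marks a source. List the nodes in any fixed order, and let $\mathcal O_n$ consist of the first $n\le N$ readings. Define
$$n_{\rm IT}=\min\{n:\ I(x;\mathcal O_n\mid B_q)\ge MD(q)\text{ for all }q\in[0,1]\},$$
and assume that this set is nonempty.

**Corollary 2.** *For every fixed $\epsilon>0$, the following hold with probability $1-o(1)$.*

1. *If $n\le n_{\rm IT}-\epsilon M$, any given estimator has accuracy below $q_*$.*
2. *If $n\ge n_{\rm IT}+\epsilon M$, the optimal estimator achieves perfect recovery.*
3. *If $n\le n_{\rm IT}+\big(c_0/\log(T+2)-\epsilon\big)M$, any given $c_1M$-product algorithm has accuracy below $q_*$.*

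Now take a random $d$-regular graph, homogeneous parameters and uniformly placed sensors, and put $\rho_{\rm IT}=n_{\rm IT}/N$. Let $j(q)=I(x;t_o\mid B_q)$ for a single sensor at the root $o$ of the $d$-regular tree. This is a finite-dimensional integral. Set
$$\beta_{\rm IT}=\sup_{q<1}\frac{D(q)}{j(q)},\qquad \beta_{\rm c}=\sup_{0<q<1}\frac{Q^{-1}(q)}{2|j'(q)|}.$$

**Corollary 3.** *For large $\alpha$ we have $\alpha\rho_{\rm IT}=\beta_{\rm IT}+O(1/\alpha)+o(1)$. For each $\beta<\beta_{\rm c}$ there is $\bar q<1$ such that, for all large $\alpha$ and some $c_1>0$, any given $c_1M$-product algorithm has accuracy below $\bar q$ with probability $1-o(1)$ at sensor density $\beta/\alpha$.*

## V. Conclusions

With binary weights and i.i.d. Gaussian covariates, the network determines where the transition to perfect recovery occurs, through the single function $\Psi$. It cannot make the transition continuous, and it cannot close the gap for matrix–vector algorithms.

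Several questions from [1] are not settled here. We do not prove that belief propagation computes $\Psi$ on tree-like graphs, or that BP-AMP attains the bound of Theorem 3. Our hardness results do not cover all polynomial-time algorithms, and we do not treat Gaussian weights. It would also be interesting to know whether placing sensors with the help of the covariates can remove the gap.

## Appendix A: Preliminary estimates

Constants $C,c>0$ may depend on $\kappa$, $\alpha$ and other fixed parameters, but never on the observation model. Write $R(u,v)=u\cdot v/M$. Given $\mathcal O$, the pair $(F,u)$ has density $f_1(Fu)$ with respect to its prior law, and $u$ is still uniform. We often fix $\mathcal O$, in which case $\pi$ is simply an arbitrary law on $\{\pm1\}^N$.

### 1. An interpolating model

Fix $\pi$. For $\mathbf p=(t,s,r)$ in $\mathcal D=\{t,s,r\ge0,\ t+s<1\}$ put
$$Z(\mathbf p)=2^{-M}\sum_v f_{t+s}(F_tv+V_s)\,e^{Y_r\cdot v-rM/2}.\tag{A1}$$
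Under the *reference law*, $F_t\in\mathbb R^{N\times M}$, $V_s\in\mathbb R^N$ and $Y_r\in\mathbb R^M$ are independent Brownian motions, with entries of variance $t/M$, $s$ and $r$.

To obtain the *planted law*, draw $u$, add the drift $ru$ to $Y_r$, and reweight by $f_1(z)$, where $z=F_tu+V_{1-t}$. Then $x\sim\pi$, and $(F_t,V_s,Y_r)$ has density $Z(\mathbf p)$ with respect to the reference law. The Gibbs measure $\langle\cdot\rangle$ of (A1) is the posterior of $u$. Unless stated otherwise, expectations refer to the planted law.

Let $\phi_x(\mathbf p)=\mathbb E[\log Z(\mathbf p)\mid x]/M$. Then $\phi_x(0,s,r)=\Psi(s)+\psi(r)$.

**Lemma 1.** *On each compact subset of $\mathcal D$, uniformly in $\pi$ and $x$,*
$$|\phi_x(\mathbf p)-\phi_x(\mathbf p')|\le C|\mathbf p-\mathbf p'|^{1/2},\qquad \operatorname{Var}(\log Z(\mathbf p)\mid x)\le CM.$$
*Moreover, $P(|\log Z(\mathbf p)-M\phi_x(\mathbf p)|>\epsilon M\mid x)\le Ce^{-cM}$ for each fixed $\epsilon>0$.*

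*Proof.* Let $\mathcal H$ be the normal distribution function. Then
$$f_\tau(\omega)=\sum_{x'}f(x')\prod_i\mathcal H\Big(\frac{x_i'(\omega_i-\kappa)}{\sqrt{1-\tau}}\Big).$$
A logarithmic derivative of this sum is a convex combination of those of its terms, and $|(\log\mathcal H)'(y)|\le1+|y|$. Hence, for $\tau$ bounded away from $1$,
$$\|\nabla\log f_\tau(\omega)\|^2+|\partial_\tau\log f_\tau(\omega)|\le C(N+\|\omega\|^2).\tag{A2}$$

By symmetry we may fix $u$. Take an independent copy $\tilde F$ of $F$, and put $\tilde z=\sqrt t\,\tilde Fu+\sqrt s\,\xi_1+\sqrt{1-t-s}\,\xi_2$. Gaussian regression realises the variables in (A1), given $z$, as
$$F_tv+V_s=\sqrt t\,\tilde Fv+\sqrt s\,\xi_1+\big(tR(u,v)+s\big)(z-\tilde z),\qquad Y_r=ru+\sqrt r\,\xi_3 .$$
Let $\Lambda=\sqrt M(1+\|\tilde F\|_{\rm op})+\|z\|+\sum_k\|\xi_k\|$. By (A2),
$$|\log Z(\mathbf p)-\log Z(\mathbf p')|\le C\Lambda^2|\mathbf p-\mathbf p'|^{1/2},$$
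and the gradient of $\log Z(\mathbf p)$ in $(\sqrt M\tilde F,z,\xi_1,\xi_2,\xi_3)$ has norm at most $C\Lambda$.

Given $x$, these variables form a standard Gaussian vector restricted to a convex set. They therefore satisfy the Poincaré and Gaussian concentration inequalities with constant one [21]. Since $\mathbb E[\Lambda^2\mid x]\le CM$, the first two claims follow. For the third, extend $\log Z(\mathbf p)$ from the convex set $\{\Lambda\le C\sqrt M\}$ as a $C'\sqrt M$-Lipschitz function. The complement of that set has exponentially small probability. ∎

### 2. The square-root law

Let $x_1,x_1'$ be obtained by thresholding two standard Gaussians of correlation $q\in[0,1]$. Differentiating in $q$ gives the classical formula
$$P(x_1\ne x_1')=\frac1\pi\int_q^1\frac{e^{-\kappa^2/(1+s)}}{\sqrt{1-s^2}}\,ds\ \ge\ \frac{e^{-\kappa^2}}\pi\arccos q.\tag{A3}$$

**Lemma 2.** *(a) There is a nondecreasing random function $A$ with $\sup_q|\Psi(q)-A(q)|=o(1)$ and*
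$$\mathbb E[A(1)-A(t)]\le\tfrac NM\,H(x_1\mid B_t).$$
*The entropy on the right tends to zero as $t\to1$. (b) Inequality (2) holds uniformly in $q$.*

*Proof.* (a) Put $g_q=\nabla\log f_q(B_q)$. Given $\mathcal O$, Girsanov's theorem gives $dB=g\,dq+dW$ for a Brownian motion $W$, and
$$\log f_q(B_q)=\tfrac12\int_0^q\|g_s\|^2ds+\int_0^q g_s\cdot dW_s .$$
Because $f\le e^{CN}$, we have $\mathbb E\int_0^1\|g_s\|^2ds\le CN$. By Doob's inequality, the supremum of the martingale term has mean $O(\sqrt N)$. Let $MA(q)$ be the conditional expectation of the first term given $(x,\mathcal O)$. Then $M\,\mathbb E[A(1)-A(t)]=I(x;\mathcal O\mid B_t)\le H(x\mid B_t)$.

(b) We use two standard facts [22]. A channel contracts relative entropy by at least its total-variation contraction factor. Also, if a channel contracts relative entropy from a reference law by a factor $s$, then its $N$-fold product contracts relative entropy from the product reference law by the same factor.

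For the channel $x_i\mapsto B_{q,i}$, one minus the total-variation factor is at least the Bayes error for guessing $x_i$. This error is at least $\frac12P(x_1\neq x_1')$, so (A3) allows $s=1-\sigma(q)$ when $\kappa\neq0$. When $\kappa=0$, the channel is binary symmetric given $|B_{q,i}|$, which is independent of $x_i$. A binary symmetric channel contracts by its squared correlation, so we may take $s=\mathbb E\big[\mathbb E[x_i\mid B_q]^2\big]=\frac2\pi\arcsin q=1-\sigma(q)$.

Fix $\mathcal O$, $q$, $\lambda$ and $\epsilon>0$. Let $S$ be the set of $x$ with $\Psi(1)\le\lambda$ and $\Psi(q)\ge s\lambda+\epsilon$. If $\pi(S)>0$, the conditioned law $\pi_S$ satisfies
$$\mathrm{KL}(\pi_S\|P_0)\le M\lambda-\log\pi(S).$$
Since $f_q$ has Gaussian mean one, the law of $B_q$ under $x\sim\pi_S$ has relative entropy at least $\mathbb E_{\pi_S}\log f_q(B_q)\ge M(s\lambda+\epsilon)$ from $\mathcal N(0,qI)$. Contraction gives $\pi(S)\le e^{-\epsilon M}$.

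Apply this bound on finite grids of $q$ and $\lambda$. Part (a), the continuity of $\sigma$ and the bounds $-o(1)\le\Psi(1)\le C$ give (2) uniformly. ∎

### 3. Comparing two likelihoods

Call a pair $(X,X')$ *$\epsilon$-mixing*, for $\epsilon\in(0,1]$, if
$$\mathbb E[g(X)h(X')]\le\|g(X)\|_{2-\epsilon}\,\|h(X')\|_{2-\epsilon}\quad\text{for all }g,h\ge0.$$
Hypercontractivity [23, Chapters 10 and 11] gives two examples, in any dimension. Standard Gaussian vectors with correlation $\varrho$ in each coordinate are $(1-|\varrho|)$-mixing. Two vectors of law $P_0$, whose coordinate pairs are i.i.d. with correlation $\varrho$, are $c(1-|\varrho|)$-mixing, where $c>0$ depends only on $\delta$.

**Lemma 3.** *Suppose that $(X,X')$ is $\epsilon$-mixing, that $g(X),h(X')\ge0$ have mean one, and that $\lambda\ge0$. Then*
$$\mathbb E\big[g(X)\,\mathbf 1\{h(X')\ge\max(g(X),e^\lambda)\}\big]\le e^{-\epsilon\lambda/4}.$$

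*Proof.* The integrand is at most $\sqrt g\cdot\sqrt h\,\mathbf 1\{h\ge e^\lambda\}$. The first factor has $(2-\epsilon)$-norm at most one. For the second, $\mathbb E[h^{1-\epsilon/2}\mathbf 1\{h\ge e^\lambda\}]\le e^{-\epsilon\lambda/2}$. ∎

## Appendix B: Free entropy

Write $Z_t=Z(t,0,0)$. We first prove that, for fixed $t_0\in(0,1)$ and uniformly in $\pi$,
$$\frac1M\log Z_{t_0}=\max_q\big[\Psi(t_0q)-\iota(q)\big]+o(1).\tag{B1}$$

### 1. Reduction to a self-averaging model

Suppose that (B1) fails. By Lemma 1 there are $\epsilon>0$ and a sequence of laws $\pi$ giving mass at least $\epsilon$ to the set of $x$ with
$$\big|\phi_x(t_0,0,0)-\max_q[\phi_x(0,t_0q,0)-\iota(q)]\big|\ge\epsilon.\tag{B2}$$
By Lemma 1 and the Arzelà–Ascoli theorem, all the functions $\phi_x$ lie in one compact set for locally uniform convergence. Pass to a subsequence along which their laws, conditioned on (B2), converge. Choose $\phi$ in the support of the limit. A diagonal argument gives sets $S$ with $\pi(S)\ge1/M$ on which $\phi_x\to\phi$ uniformly in $x$. The function $\phi$ also satisfies (B2).

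Let $Z^S$ be (A1) for the conditioned law $\pi_S$. Then $Z^S\le MZ$, and $\mathbb E[Z/Z^S]=1$ under the planted law of $\pi_S$. Hence $\mathbb E|\log Z^S-\log Z|\le1+\log M$ under that law. Replacing $\pi$ by $\pi_S$, we may therefore assume that
$$\mathbb E\big|M^{-1}\log Z(\mathbf p)-\phi(\mathbf p)\big|\to0\quad\text{locally uniformly on }\mathcal D.\tag{B3}$$
We show that (B3) contradicts (B2).

### 2. Overlap concentration

Put $\bar\phi=\mathbb E\log Z/M$, $g_v=\nabla\log f_{t+s}(F_tv+V_s)$ and $R_{12}=R(v^1,v^2)$, where $v^1,v^2$ are independent Gibbs samples. Under the reference law, $Z$ is a martingale in each parameter. Itô's formula for $Z\log Z$ gives
$$2\partial_r\bar\phi=\mathbb E\langle R_{12}\rangle=:a,\qquad 2\partial_s\bar\phi=\tfrac1M\mathbb E\langle g_{v^1}\!\cdot g_{v^2}\rangle=:b,\qquad 2\partial_t\bar\phi=\tfrac1M\mathbb E\langle R_{12}\,g_{v^1}\!\cdot g_{v^2}\rangle .$$

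The function $a=\mathbb E\|\langle v\rangle\|^2/M$ is smooth and takes values in $[0,1]$. It is nondecreasing in $s$ and $r$, because $\langle v\rangle$ is the conditional mean of $u$ given a growing amount of data. The function $\bar\phi(0,\cdot,0)$ is nondecreasing and convex, because $\nabla\log f_s(V_s)$ is a martingale under the planted law at $t=0$.

Bayes' rule and (A2) give $\mathbb E\langle\|g_v\|^4\rangle=\mathbb E\|g_u\|^4\le CM^2$. Therefore
$$|2\partial_t\bar\phi-ab|\le C\,\big(\mathbb E\langle(R_{12}-a)^2\rangle\big)^{1/2}.\tag{B4}$$

We claim that the integral of (B4) over any compact set tends to zero. Fix $(t,s)$ and a bound $r_1$ on $r$. Let $\bar v_r$ and $\Sigma_r$ be the Gibbs mean and covariance, and put $U_r=\|\bar v_r\|^2/M=\langle R_{12}\rangle$. With $W$ the innovation Brownian motion of $Y$,
$$d\bar v_r=\Sigma_r\,dW_r,\qquad d\log Z=\tfrac M2U_r\,dr+\bar v_r\cdot dW_r .$$

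The first equation gives $\int_0^{r_1}\mathbb E\|\Sigma_r\|_{\rm F}^2\,dr\le M$. Also,
$$\langle(R_{12}-U_r)^2\rangle=M^{-2}\big(\|\Sigma_r\|_{\rm F}^2+2\bar v_r^{\mathsf T}\Sigma_r\bar v_r\big)\le3\|\Sigma_r\|_{\rm F}/M .$$
So the expected integral of this term vanishes.

The second equation and (B3) show that $h^{-1}\int_r^{r+h}U$ concentrates in $L^1$ for each fixed $h>0$. For $r'\in[r,r+h]$, the martingale property gives $\mathbb E|U_{r'}-U_r|\le2\sqrt{a(r+h)-a(r)}$. Since $\int_0^{r_1}[a(r+h)-a(r)]\,dr\le h$, we obtain
$$\limsup_{M\to\infty}\int_0^{r_1}\mathbb E|U_r-a|\,dr\le4\sqrt{r_1h}.$$
Letting $h\to0$ proves the claim.

### 3. Adaptive interpolation

Let $\varrho:[0,1]\to[0,\infty)$ be $C^1$ and nondecreasing. For $\tau\in[0,1]$, follow the path
$$t=t_0(1-\tau),\qquad \dot s=t_0\,a,\qquad\dot r=\varrho(a),$$
from an initial point $(s,r)\in(0,\epsilon')^2$, where $\epsilon'<1-t_0$. The path stays in a compact subset of $\mathcal D$, and along it
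$$\frac{d\bar\phi}{d\tau}=\frac{a\varrho(a)}2-\frac{t_0}2\,(2\partial_t\bar\phi-ab).$$
The divergence $t_0\partial_sa+\varrho'(a)\partial_ra$ is nonnegative, so the flow has Jacobian at least one. By the claim, the integral of the last term tends to zero on average over initial points.

Choose initial points for which it tends to zero. Let $\nu$ be a subsequential limit of the law of $a$ at a uniform time $\tau$, first as $M\to\infty$ and then as $\epsilon'\to0$. With $\chi(q)=\phi(0,t_0q,0)$, we get
$$\phi(t_0,0,0)=\chi\Big(\int a\,d\nu\Big)+\psi\Big(\int\varrho\,d\nu\Big)-\frac12\int a\varrho(a)\,d\nu .$$

For the lower bound, fix $q$ and take $\varrho\equiv r$, where $r/2\ge0$ is a subgradient of the convex function $\chi$ at $q$. The right side is then at least $\chi(q)+\psi(r)-rq/2\ge\chi(q)-\iota(q)$.

For the upper bound, take $\varrho(a)=Q^{-1}(\theta a)$ with $\theta<1$. By Jensen's inequality, the right side is at most $\int[\chi(a)-\iota(\theta a)]\,d\nu$. Now let $\theta\to1$.

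Thus $\phi(t_0,0,0)=\max(\chi-\iota)$. This contradicts (B2) and proves (B1).

### 4. Proof of Theorem 1

In the original model, put $F_t=tF+\sqrt{t(1-t)}\,F'$, where $F'$ is an independent copy of $F$. Then $Z_t=P(\mathcal O\mid F_t)/P(\mathcal O)$ and $\mathbb E[Z_t/Z]\le1$. Since $u$ is independent of $(F,F_t)$,
$$\mathbb E\log\frac Z{Z_t}=I(\mathcal O;F\mid F_t)\le I(x;F\mid F_t,u)\le N\,H(x_1\mid B_t).$$
Hence $\mathbb E|\log Z-\log Z_t|\le NH(x_1\mid B_t)+2$. Let $t_0\to1$ in (B1), using Lemma 2(a) and the uniform continuity of $\iota$. ∎

## Appendix C: Perfect recovery

**Lemma 4.** *There is $\epsilon_0=\epsilon_0(\kappa)\in(0,\frac14)$ such that every estimator satisfies $P(m(\hat v)\ge1-\epsilon_0)\le p_{\rm IT}(\mathcal O)+o(1)$.*

*Proof.* Let $S=\{v\in\{\pm1\}^M:(\hat v\cdot v)^2\ge(1-\epsilon_0)M\}$, and output a maximiser of $f_1(Fv)$ over $S$. Any two elements of $S$ satisfy $|R|\ge1-2\epsilon_0$. Hence $|S|\le2\cdot2^{M/4}$ for small $\epsilon_0$. Using the density $f_1(Fu)$, we get
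$$P\big(u\in S,\ f_1(Fu)<2^{M/2}\big)\le2\cdot2^{M/4}\,2^{M/2}\,2^{-M}=o(1).$$

If $u\in S$ and this event does not occur, failure requires a wrong vector $v$, at Hamming distance $k\le\epsilon_0M$ from $u$ or $-u$, with
$$f_1(Fv)\ge\max\big(f_1(Fu),2^{M/2}\big).$$
Let $\varrho$ be the correlation between the labels produced by $u$ and $v$ under the prior law of $F$. For $k\ge1$ we have $1-|\varrho|\ge c\sqrt{k/M}$, with $c=c(\kappa)$. Near $u$ this follows from (A3). Near $-u$ it follows by symmetry if $\kappa=0$. If $\kappa\ne0$, near $-u$ we have $|\varrho|\le\min(\delta,1-\delta)/\max(\delta,1-\delta)<1$, which also covers $v=-u$.

By Lemma 3, the total probability is at most
$$e^{-cM}+2\sum_{1\le k\le\epsilon_0M}\binom Mk e^{-c\sqrt{kM}},$$
with a new $c=c(\kappa)$. For small $\epsilon_0$ we have $k\log(eM/k)\le\frac c2\sqrt{kM}$ in this range, so the bound is $o(1)$. ∎

Put $\epsilon_1=\epsilon_0/16$. By (1), we can fix $q_*\in[1-\epsilon_0,1)$, depending only on $\kappa$, such that
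$$D(q)\le\tfrac12\,\epsilon_1\,\sigma(q)\log2\qquad\text{for }q\ge q_*.\tag{C1}$$

**Proof of Theorem 2.** Lemma 4 gives (3).

The posterior mass of $u$ is $e^{M\Phi(1)}/Z$. By Theorem 1, on $\{\Delta<-\gamma\}$ this mass is at most $e^{-\gamma M/2}$, up to an event of probability $o(1)$. The probability that an estimator succeeds while $u$ has so small a mass is at most $2e^{-\gamma M/2}$. This proves the upper bound in (4).

For the lower bound, fix $t<1$ and generate $F_t$ as in Appendix B.4. Define
$$\mu(v)=\frac{2^{-M}f_t(F_tv)}{Z_t},\qquad L(v)=\frac{f_1(Fv)}{f_t(F_tv)},\qquad\lambda_v=\sqrt M+\frac1{2\epsilon_1}\log\frac1{\mu(v)} .$$
Here $\mu$ is the posterior given the degraded covariates, and $L$ is the likelihood gained when the true ones are revealed. Call $v$ *admissible* if $L(v)\ge e^{\lambda_v}$. Let $v^*$ maximise $L$ among admissible vectors.

By Lemma 1 and (B1),
$$\frac{\log L(u)}M=J(t)+o(1),\qquad \frac1M\log\frac1{\mu(u)}=\max_q\big[D(q)-J(tq)+J(t)\big]+o(1).$$
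Work on the event $\{\Delta\ge\gamma,\ J(t)\le\gamma\}$, where $\Psi(1)\ge\log2$. By Lemma 2(a), $J$ is nonincreasing up to $o(1)$. We bound the bracket in two ranges.

- For $q\le q_*$ we have $J(q)-D(q)\ge\gamma$, so the bracket is at most $o(1)$.
- For $q\ge q_*$, inequalities (2) and (C1) give $D(q)\le\epsilon_1J(tq)+o(1)$. The bracket is then at most $\epsilon_1J(t)+o(1)$.

Since $J(t)\ge\sigma(t)\log2-o(1)$, the vector $u$ is admissible on this event, up to probability $o(1)$.

Given $(\mathcal O,F_t,u)$, the increment $F-F_t$ has density $L(u)$ with respect to its Gaussian law. Under that Gaussian law, $L(u)$ and $L(v)$ are mean-one functions of Gaussian vectors with correlation $R(u,v)$. If $|R(u,v)|\le1-\epsilon_0/2$, Lemma 3 gives
$$P\big(L(v)\ge\max(L(u),e^{\lambda_v})\mid\mathcal O,F_t,u\big)\le e^{-\epsilon_0\lambda_v/8}=e^{-\epsilon_0\sqrt M/8}\mu(v).$$
The sum over $v$ is $o(1)$. Thus, when $u$ is admissible, $v^*/\sqrt M$ has accuracy at least $1-\epsilon_0$, up to probability $o(1)$. Lemma 4 now gives
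$$p_{\rm IT}(\mathcal O)\ge P(\Delta\ge\gamma)-P(J(t)>\gamma)-o(1).$$
Let $t\to1$ and use Lemma 2(a). ∎

**Proof of Corollary 1.** We always have $\Delta\le\Phi(1)=\Psi(1)-\log2$. If $\Psi(1)\ge C_\kappa+\gamma$, then (2) gives $\Delta\ge\sigma(q_*)\gamma-o(1)$. Apply (4). ∎

## Appendix D: Matrix–vector algorithms

This appendix proves Theorem 3.

### 1. A slope condition

By Lemma 1, $\Phi$ has a deterministic modulus of continuity on $[0,\bar q]$. Divide this interval into equal steps on which $\Phi$ and $Q^{-1}$ vary by at most $\gamma/4$. If $\Gamma(\bar q)\ge\gamma$, then $\Phi$ falls by at least $\gamma/2$ between two grid points. So it has average slope at most $-\gamma/2$ on some step $[q,q']$. With $r=Q^{-1}(q)-\gamma/4$, this implies
$$\Psi(q')-\Psi(q)\le\tfrac12(q'-q)(r-\gamma/2).\tag{D1}$$

If $r\le0$, then (D1) has probability $o(1)$ by Lemma 2(a). We therefore fix a step with $r>0$, and note that $Q(r)<q$. It suffices to prove $P(\mathcal B)=o(1)$, where $\mathcal B$ is the event that (D1) holds and $m(\hat v)\ge q'$.

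### 2. Softening the threshold

Let $\tilde P$ be the model with $z=\sqrt{1-\eta}\,Fu+\sqrt\eta\,\xi$, where $\eta>0$ satisfies $(1-\eta)q'>q$. The law of $(x,\mathcal O)$, and hence that of $\Psi$, is unchanged.

Consider $dP/d\tilde P$ on the variables $(F,u,x,\mathcal O)$. Under $P$, its logarithm is the sum of the i.i.d. terms $-\log\tilde P(x_i\mid(Fu)_i)$. These are uniformly bounded for small $\eta$, and they tend to zero almost surely as $\eta\to0$. By the law of large numbers,
$$P(\mathcal B)\le e^{\omega(\eta)M}\tilde P(\mathcal B)+o(1),\qquad\text{where }\omega(\eta)\to0\text{ as }\eta\to0.\tag{D2}$$
In the rest of this appendix, the constants $C,c$ do not depend on $\eta$.

### 3. The law of the answers

Fix $\mathcal O$ and the randomness of the algorithm, and put $G=\sqrt MF$. After padding and orthogonalising, we may assume that there are $K\le c_1M+1$ rounds. Round $k$ asks for $Gv_k$ and then for $G^{\mathsf T}w_k$. The $v_k$ are orthonormal, as are the $w_k$. We write $\mathcal V_k$ and $\mathcal W_k$ for the spans of the first $k$ of them, and we may assume $\hat v\in\mathcal V_K$.

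Put
$$\tilde u=\sqrt{(1-\eta)/M}\;u,\qquad\tilde u_k=P^\perp_{\mathcal V_k}\tilde u,\qquad\theta_k=v_k\cdot\tilde u,\qquad a_k=\sum_{l\le k}\theta_l^2 .$$
On $\mathcal B$ we have $a_K>q$. Given $(u,z)$, generate vectors recursively by
$$y_k\sim\mathcal N\Big(\theta_k\zeta_{k-1},\ \frac{1-a_k}{1-a_{k-1}}I_N\Big),\qquad h_k\sim\mathcal N\Big(b_k\tilde u,\ I_M-\frac{\tilde u_k\tilde u_k^{\mathsf T}}{1-a_k}\Big),\tag{D3}$$
where
$$\zeta_k=\frac{z-\sum_{l\le k}\theta_ly_l}{1-a_k},\qquad b_k=w_k\cdot\zeta_k .$$

The new parts of the answers, $P^\perp_{\mathcal W_{k-1}}Gv_k$ and $P^\perp_{\mathcal V_k}G^{\mathsf T}w_k$, can be realised as $P^\perp_{\mathcal W_{k-1}}y_k$ and $P^\perp_{\mathcal V_k}h_k$. Indeed, before round $k$, the unexplored block $P^\perp_{\mathcal W_{k-1}}[\,GP^\perp_{\mathcal V_{k-1}},\ \xi\,]$ is standard Gaussian subject to one linear condition. Its product with the vector $(\tilde u_{k-1},\sqrt\eta)$, of squared norm $1-a_{k-1}$, equals $(1-a_{k-1})P^\perp_{\mathcal W_{k-1}}\zeta_{k-1}$. Gaussian regression gives the projections of (D3) and preserves this description. The remaining components are filled in with independent noise.

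Writing $\xi_k$ for the standardised noise in $y_k$, we have
$$\zeta_k=\zeta_{k-1}-e_k\xi_k,\qquad e_k=\frac{\theta_k}{\sqrt{(1-a_k)(1-a_{k-1})}},\qquad\sum_{l\le k}e_l^2=\frac{a_k}{1-a_k}.\tag{D4}$$

### 4. Freezing the coefficients

In each round $k$, check first that $a_k\le q$, and then that $\sum_{l\le k}b_l^2\le rM$. On $\mathcal B$ some check fails. Fix the round $k$ and the type of the first failure.

Let $Y$ and $H$ be the matrices whose columns have been generated by that time. For the first type these are $y_{<k}$ and $h_{<k}$. For the second they are $y_{\le k}$ and $h_{<k}$. The corresponding coefficient vectors satisfy $\|\theta\|^2\le q$ and $\|b\|^2\le rM$. All queries chosen so far are functions of $(Y,H)$.

Outside an event of probability $Ce^{-M}$,
$$\|z\|+\|Y\|_{\rm op}+\|H\|_{\rm op}\le C\sqrt M.\tag{D5}$$
To see this, note that $z$ has independent truncated Gaussian coordinates given $x$. The noise columns in (D3) are conditionally Gaussian with covariance at most $I$, so the usual net argument bounds the operator norms of the noise matrices. Then (D4) bounds every $\|\zeta_l\|$, and the matrices of conditional means have Frobenius norm at most $C\sqrt M$.

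Let $\varphi_s$ be the density of $\mathcal N(0,sI_N)$. Given $(u,z)$, the density of $(Y,H)$ with respect to standard Gaussian matrices is at most
$$\eta^{-K/2}\;\frac{\varphi_{1-\|\theta\|^2}(z-Y\theta)}{\varphi_1(z)}\;\exp\Big(\tilde u^{\mathsf T}Hb-\tfrac12\|\tilde u\|^2\|b\|^2\Big).\tag{D6}$$
The middle factor arises because the densities of the $y_l$ telescope. The other two arise because the covariance of $h_l$ is at most $I$ and has determinant $\eta/(1-a_l)\ge\eta$.

Take an $\epsilon$-net, of size at most $(C/\epsilon)^{2K}$, inside the set of allowed $(\theta,b/\sqrt M)$. For a net point $(\bar\theta,\bar b/\sqrt M)$, substitute $(\bar\theta,\bar b)$ in (D6) and omit the factor $\eta^{-K/2}$. This defines a probability law $\bar P$, with the same law of $(u,z)$ as before. On the event that (D5) holds and the coefficients are within $\epsilon$ of the net point,
$$d\tilde P/d\bar P\le\eta^{-K/2}e^{C\epsilon M}.\tag{D7}$$
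Under $\bar P$, the pairs $(u,H)$ and $(z,Y)$ are independent.

### 5. Failure of the first type

Under $\bar P$, the matrix $H$ is a Gaussian observation of $u$ with signal-to-noise ratio at most $r$. Given $(Y,H)$, the coordinates of $u$ are independent. Their mean vector $\bar u$ has i.i.d. coordinates with second moment at most $Q(r)<q$. We have
$$\sqrt{Ma_k}\le\|\bar u\|+\|P_{\mathcal V_k}(u-\bar u)\|.$$
Apply Hoeffding's inequality to $\|\bar u\|^2$. Apply it also, conditionally on $(Y,H)$, to the projections of $u-\bar u$ on a $\frac12$-net of the unit sphere of $\mathcal V_k$. This gives $\bar P(a_k>q)\le C^Ke^{-cM}$.

### 6. Failure of the second type

Fix $\epsilon_2>0$ so small that $\sqrt r>3\epsilon_2$ and
$$(1-\epsilon_2)(\sqrt r-3\epsilon_2)^2>r-\gamma/8 .$$
For a fixed unit vector $\lambda\in\mathbb R^k$, equation (D4) gives
$$\sum_{i\le k}\lambda_i(b_i-w_i\cdot\zeta_k)=\sum_{l\le k}e_l\,\xi_l\cdot\sum_{i<l}\lambda_iw_i .$$
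Under $\tilde P$ this is a martingale with conditionally Gaussian increments. Its total conditional variance is at most $q/(1-q)$ on $\{a_k\le q\}$. Using a net of $\lambda$, we find that, outside $\tilde P$-probability $C^Ke^{-cM}$, the failure implies $\|P_{\mathcal W_k}\zeta_k\|\ge\sqrt M(\sqrt r-\epsilon_2)$.

Put $\bar a=\|\bar\theta\|^2\le q$ and $\bar\zeta=(z-Y\bar\theta)/(1-\bar a)$. By (D5), $\|\zeta_k-\bar\zeta\|\le C\epsilon\sqrt M$. For small $\epsilon$ it therefore remains to bound the $\bar P$-probability that (D1) holds and
$$\|P_{\mathcal W_k}\bar\zeta\|\ge\sqrt M(\sqrt r-2\epsilon_2).$$

Join $B_{\bar a}=Y\bar\theta$ to $B_1=z$ by an independent bridge. Given $(Y,H)$, this path is a Brownian motion reweighted by $f_1(B_1)$. Moreover, $(B_{q'}-B_q)/(q'-q)$ equals $\bar\zeta$ plus a centred Gaussian vector that is independent of $(z,Y,H)$ and has covariance at most $I/(q'-q)$. So, outside probability $C^Ke^{-cM}$,
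$$\|P_{\mathcal W_k}(B_{q'}-B_q)\|\ge(q'-q)\sqrt M(\sqrt r-3\epsilon_2).\tag{D8}$$

Given $(Y,H,B_q)$, the increment $B_{q'}-B_q$ has density $f_{q'}(B_{q'})/f_q(B_q)$ with respect to $\mathcal N(0,(q'-q)I)$. By Lemma 1, on (D1) this density is at most $\exp\big(\frac M2(q'-q)(r-\gamma/4)\big)$, outside probability $Ce^{-cM}$. Under the Gaussian law, the Chernoff bound for a chi-squared variable shows that (D8) has probability at most
$$\epsilon_2^{-K/2}\exp\big(-\tfrac M2(q'-q)(r-\gamma/8)\big).$$
The product of the last two bounds is at most $C^Ke^{-cM}$.

### 7. Choice of constants

Sum over rounds, failure types and net points, using (D7). We obtain
$$\tilde P(\mathcal B)\le\big(C\epsilon^{-2}\eta^{-1/2}\big)^K\,e^{(C\epsilon-c)M},$$
where $C$ and $c$ depend on neither $\epsilon$ nor $\eta$. Choose $\epsilon$ with $C\epsilon\le c/4$, and then $\eta$ with $\omega(\eta)\le c/4$. Finally, choose $c_1<\min(1,\alpha)/2$ so small that the prefactor is at most $e^{cM/4}$ for large $M$. Then (D2) gives $P(\mathcal B)=o(1)$. ∎

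## Appendix E: The hard phase and sensors

**Proof of Theorem 4.** Put $c_0=\sigma(q_*)(\log2)/16$. A superscript $+$ marks quantities defined from $\mathcal O^+$. For fixed $q$,
$$J^+(q)-J(q)=\frac1M\,\mathbb E\Big[\log\frac{P(\mathcal E\mid\mathcal O,x)}{P(\mathcal E\mid\mathcal O,B_q)}\,\Big|\,x,\mathcal O^+\Big].$$
The numerator is at most one. Since $\mathcal E$ takes at most $e^{c_0M}$ values,
$$\mathbb E\big(-\log P(\mathcal E\mid\mathcal O,B_q)-c_0M\big)_+\le1 .$$
So $J^+\le J+c_0+o(1)$, uniformly on $[0,q_*]$ by Lemma 1. Hence $\Delta\ge\Delta^+-c_0-o(1)$.

Suppose that $\Gamma^+(q_*)<c_0$. Then
$$\Phi^+(q_*)\ge\max_{q\le q_*}\Phi^+(q)-c_0\ge-c_0 .$$
By Lemma 2(a) and (C1), with high probability
$$\Psi^+(1)\ge\log2-D(q_*)-c_0-o(1)\ge\tfrac12\log2 .$$
Inequalities (2) and (C1) now give
$$\Phi^+(1)-\Phi^+(q_*)\ge\tfrac12(1-\epsilon_1)\,\sigma(q_*)\log2-o(1)\ge4c_0 .$$
Thus $\Delta^+\ge3c_0$, and so $\Delta\ge c_0$, up to an event of probability $o(1)$.

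Apply Theorem 3 to $\mathcal O^+$ with $\bar q=q_*$ and $\gamma=c_0$, and then Theorem 2 to $\mathcal O$:
$$P(m(\hat v)\ge q_*)\le P(\Gamma^+(q_*)<c_0)+o(1)\le P(\Delta\ge c_0)+o(1)\le p_{\rm IT}(\mathcal O)+o(1).\qquad∎$$

**Proof of Corollary 2.** We first show that $\Psi$ concentrates, by a blowing-up argument (compare [24]). Fix $q$ and condition on $B_q=\omega$. Then $\mathcal O_n$ is a function of $O(N)$ independent source variables and transmission coins, each of which affects $O(1)$ readings.

Suppose that the outcomes of probability at least $e^{-\lambda}$ have total mass bounded away from zero. There are at most $e^\lambda$ of them. By McDiarmid's inequality, their Hamming neighbourhood of radius $N^{2/3}$ has mass $1-o(1)$, and it has at most $e^{\lambda+o(N)}$ elements. Hence $-\log P(\mathcal O_n\mid B_q)\le\lambda+o(N)$ with high probability. It follows that all fixed quantiles of this variable agree up to $o(N)$.

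The variable has an exponential tail beyond $N\log(T+2)$, so it equals $H(\mathcal O_n\mid B_q=\omega)+o(N)$ in $L^1$. This entropy has bounded differences in $\omega$, because changing one coordinate preserves the joint law of all but $O(1)$ readings. Therefore $\Psi(q)=\mathbb E\Psi(q)+o(1)$. By Lemma 1,
$$\Delta=\bar\Delta_n+o(1),\qquad\bar\Delta_n=\min_{q\le q_*}\big[I(x;\mathcal O_n\mid B_q)/M-D(q)\big].$$
The contraction used in Lemma 2(b) gives $I(x;\mathcal O_n\mid B_q)\ge\sigma(q)I(x;\mathcal O_n)$. Together with (C1), this shows that $n_{\rm IT}$ is the first $n$ with $\bar\Delta_n\ge0$.

Next, a new sensor at node $i$ reveals $x_i$. If all neighbours of $i$ are sources, then $x_i$ has no influence on any other reading. So for $q\le q_*$ the new sensor increases $I(x;\mathcal O_n\mid B_q)$ by at least
$$H(x_i\mid x_{-i},\mathcal O_n,B_q)\ge\delta^d\,H(x_1\mid B_{q_*})>0 .$$
Hence $\bar\Delta_{n+1}\ge\bar\Delta_n+c/M$, and parts 1 and 2 follow from Theorem 2.

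For part 3, apply Theorem 4 with $\mathcal O=\mathcal O_{n'}$, where $n'=\max\{0,\ n-\lfloor c_0M/\log(T+2)\rfloor\}$, and let $\mathcal E$ be the remaining readings. By part 1, $p_{\rm IT}(\mathcal O_{n'})=o(1)$. ∎

**Proof of Corollary 3.** Take $n=\lfloor\beta M\rfloor$ sensors, with $\beta$ bounded. A reading depends only on the ball of radius $T+1$ around its sensor. With high probability, all but $O(M/\alpha)+o(M)$ of these balls are trees disjoint from all the others.

Deleting one exceptional reading changes $I(x;\mathcal O_n\mid B_q)$ by at most $\log(T+2)$. The remaining readings are independent copies of the tree experiment. Thus, uniformly in $q$,
$$I(x;\mathcal O_n\mid B_q)/M=\beta j(q)+O(1/\alpha)+o(1).$$
The function $j$ is bounded below on $[0,q_*]$. The supremum defining $\beta_{\rm IT}$ is attained there, by (C1) and the bound $j(q)\ge\sigma(q)j(0)$. This gives the first claim.

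If $\beta<\beta_{\rm c}$, the limiting potential $\beta(j(0)-j)-\iota$ has a negative derivative at some point of $(0,1)$. So there are $\bar q<1$ and $\gamma>0$, independent of $\alpha$, such that $\Gamma(\bar q)\ge\gamma$ with high probability for all large $\alpha$. Theorem 3 gives the second claim. ∎
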